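# Sharp low-temperature error estimates for tamed randomized Euler schemes, with applications to multi-well sampling and optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the invariant measure of the tamed randomized midpoint scheme tRLMC for a Morse potential on $\mathbb R^d$, when the step size $\lambda$ is small and the inverse temperature $\beta$ is large. We show that the random evaluation time shifts the free energies of the wells by an amount of order $\min\{\beta\lambda^3,\lambda\}$. The leading term is an explicit integral along the gradient lines that leave the saddles. We prove matching upper bounds for the total variation bias and the excess risk, with constants independent of $\beta$. The sharp condition for tRLMC to sample correctly is $\lambda=o(\beta^{-1})$. If the taming is improved or removed, it becomes $\lambda=o(\beta^{-2/3})$. Beyond this threshold, the randomized scheme can settle in the wrong well at step sizes for which the Euler scheme is still accurate.

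## 1. Introduction

Langevin algorithms sample the Gibbs measure $\pi_\beta\propto e^{-\beta u}$ of a potential $u:\mathbb R^d\to\mathbb R$ by discretizing

$$dX_t=-h(X_t)\,dt+\sqrt{2/\beta}\,dB_t,\qquad h=\nabla u.\tag{LSDE}$$

Two modifications of the Euler scheme are in wide use. Taming damps a super-linear drift so that the scheme remains stable [3]. Randomization evaluates the drift at a uniformly distributed time inside each step, in order to reduce the bias [11, 17]. Lytras and Ntousis [13] combine the two in the scheme tRLMC. They propose it, together with the tamed Euler scheme kTULA of [14], for non-convex optimization. For both schemes they bound the excess risk by a sampling error of order $\lambda$, up to logarithms, plus a term of order $\beta^{-1}\log\beta$.

The second term calls for large $\beta$, and the optimization experiment of [13] takes $\beta=10^6$ with $\lambda\ge0.1$. The first term, however, involves the logarithmic Sobolev constant of $\pi_\beta$, which degenerates exponentially in $\beta$ as soon as $u$ has two wells. These bounds therefore leave the following question open.

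> *At low temperature, which wells does a randomized scheme select, and is the random evaluation time still an advantage?*

**Randomization and rare events.** The answer has a simple informal explanation. For a fixed evaluation time, the first-order error in the cost of climbing a slope is a multiple of the increment of $|\nabla u|^2$. It sums to zero between a well and a saddle. With independent evaluation times, the multiple changes from step to step. Conditioning on a barrier crossing favours the times that make the climb cheap, so the errors no longer cancel.

**Our contributions.**

(i) **An exact formula for the weights of the wells.** In any dimension, we identify the leading error caused by randomization and taming. The formula covers the whole crossover from third order in $\lambda$, when $\beta\lambda^2\ll1$, to first order, when $\beta\lambda^2\gg1$ (Theorem 2).

(ii) **Error estimates free of the logarithmic Sobolev constant.** We bound the error in the weights, the total variation bias and the excess risk, with constants independent of $\beta$ and $\lambda$ (Theorem 1).

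(iii) **Sharp step-size thresholds.** We show that the threshold is $\beta^{-1}$ for tRLMC and $\beta^{-2/3}$ under a higher-order taming. The second threshold also applies to the classical untamed randomized midpoint method (Corollary 2).

**Organization of the paper.** Section 2 gives the assumptions, and Section 3 the schemes and main results. Section 4 treats a double well and proves sharpness. Section 5 outlines the method. The remaining proofs are in Appendices A–D.

## 2. Preliminaries and blanket assumptions

### 2.1 Notation

We write $Dg$ for the Jacobian of a vector field $g$, and set

$$u_*=\min u,\qquad s=\sqrt{\lambda/\beta},\qquad n_0=\lceil1/\lambda\rceil,\qquad \psi(t)=\min\{t^2,t\}.$$

Constants $c,C>0$ may depend on $u$, $d$ and the parameters of the scheme, but never on $\beta$ or $\lambda$. For a signed measure $\mu$, we put $\|\mu\|_W=\int W\,d|\mu|$, where $W(x)=1+|x|^{2(\ell+2)}$ and $\ell$ is defined next.

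### 2.2 Assumptions on the potential

**(A1) Polynomial growth.** $u\in C^3(\mathbb R^d)$ and $\|\nabla^2u(x)\|\le L(1+|x|)^\ell$ for some $L>0$ and $\ell\in\mathbb N_0$.

**(A2) Dissipativity.** $\langle h(x),x\rangle\ge a|x|^2-b$ for some $a,b>0$.

**(A3) Non-degeneracy.** The Hessian of $u$ is invertible at every critical point.

The exponent $\ell$ is normalized as in [14]. By (A2) and (A3), there are finitely many critical points.

### 2.3 Wells and saddles

For each local minimum $m$, fix a small ball $B_m$ around $m$ on which $u$ is strongly convex.

Two gradient lines $\gamma_1,\gamma_2$ leave each critical point $S$ of index one. They solve $\dot\gamma=-h(\gamma)$ with $\gamma(-\infty)=S$. We call $S$ *separating* if it is the only critical point at its level, and $\gamma_1,\gamma_2$ converge to local minima $m_1,m_2$ in different components of $\{u<u(S)\}$.

Suppose that the critical values are distinct and that all these gradient lines end at local minima, as holds generically. Components of the sublevel sets then merge exactly at the separating saddles. These saddles therefore link the local minima into a tree.

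## 3. Tamed schemes and main results

### 3.1 Tamed randomized discretizations

For an integer $k\ge1$, define

$$h_\lambda(x)=ax+\frac{h(x)-ax}{(1+\lambda^k|x|^{2k(\ell+1)})^{1/(2k)}}.$$

The case $k=1$ is the taming of [13]. Larger $k$ reduces the taming error, in the spirit of [16]. When $\ell=0$ we also allow $k=\infty$, which means $h_\lambda=h$ and $\lambda^k=0$.

Let $\tau_j$ be copies of a random variable $\tau\in[0,1]$, and let $w_j,\zeta_j\sim N(0,2s^2I)$, all independent. The scheme is

$$\begin{aligned}z_j&=x_j+\tau_j\big(w_j-\lambda h_\lambda(x_j)\big)+\sqrt{\tau_j(1-\tau_j)}\,\zeta_j,\\ x_{j+1}&=x_j-\lambda h_\lambda(z_j)+w_j.\end{aligned}\tag{1}$$

For $k=1$ and uniform $\tau$, this is tRLMC, with the intermediate Brownian increment written as a bridge. For $k=1$ and $\tau=0$, it is kTULA.

Let $\iota=0$ if $\tau$ is constant, and $\iota=1$ otherwise. Put $\bar\tau=\mathbb E\tau$ and

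$$\Lambda(t)=\log\mathbb Ee^{-t(\tau-\bar\tau)},\qquad \Delta=\lambda^k+\lambda^2+\iota\min\{\beta\lambda^3,\lambda\},\qquad\delta=\beta\Delta+\frac{\log^3\beta}{\beta}.$$

The function $\Lambda$ is convex, with $|\Lambda'(t)|\le\iota\min\{1,|t|\}$ and $\Lambda(t)\asymp\iota\,\psi(|t|)$.

### 3.2 Main results

We write $\pi_\beta^\lambda$ for the invariant law of (1). The error in the weight of a well is

$$\Phi(m)=\log\frac{\pi_\beta^\lambda(B_m)}{\pi_\beta(B_m)}.$$

**Theorem 1 (Low-temperature error estimates).** Assume (A1)–(A3). There exist $C,\beta_0,\lambda_0>0$ such that, for $\beta\ge\beta_0$ and $\beta^{-2}\le\lambda\le\lambda_0$, the invariant law exists, is unique, and satisfies

$$\max_m|\Phi(m)|+TV(\pi_\beta^\lambda,\pi_\beta)\le C\delta,\qquad \int u\,d\pi_\beta^\lambda-u_*\le C\Big(\Delta+\frac1\beta\Big).$$

Constant $\tau$ is included for comparison. Our main concern is the last term of $\Delta$, which the next theorem identifies. For a gradient line $\gamma$, define

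$$\Gamma(\gamma)=\frac1\lambda\int_{\mathbb R}\Lambda\big(\beta\lambda^2\langle h,\nabla^2u\,h\rangle(\gamma_t)\big)\,dt-\beta\int_{\mathbb R}\langle h_\lambda-h,h\rangle(\gamma_t)\,dt.\tag{2}$$

**Theorem 2 (Weights of the wells).** Assume (A1)–(A3), and that $\iota=1$ or $k=1$. Along any sequence of parameters with $\lambda\to0$ and $\liminf\beta\Delta>0$, every separating saddle satisfies

$$\Phi(m_2)-\Phi(m_1)=\Gamma(\gamma_1)-\Gamma(\gamma_2)+o(\beta\Delta).$$

The weights thus behave as though the barrier along $\gamma_i$ had been lowered by $\Gamma(\gamma_i)/\beta$. For a generic potential, summing along the tree of Section 2.3 compares any two wells.

**Remark 1 (The crossover).** For uniform $\tau$ we have $\Lambda(t)=\log\frac{\sinh(t/2)}{t/2}$. The first term of (2) is then asymptotic to

$$\frac{\beta^2\lambda^3}{24}\int_{\mathbb R}\langle h,\nabla^2u\,h\rangle^2(\gamma_t)\,dt\quad\text{if }\beta\lambda^2\to0,\qquad \frac{\beta\lambda}4\int_{\mathbb R}\Big|\frac{d}{dt}|h(\gamma_t)|^2\Big|\,dt\quad\text{if }\beta\lambda^2\to\infty.$$

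Randomization therefore drains the wells with steep walls.

**Remark 2 (Tilts).** Let $\varphi\in C_c^\infty$ be constant near each critical point. Both theorems hold uniformly for the potentials $u+t\varphi$ with $|t|\le\lambda$, and $\Gamma$ may be computed at $t=0$. See Section 5.1.

### 3.3 Implications for optimization and sampling

Theorem 1 and Lemma A.3 give a bound for the iterates.

**Corollary 1 (Excess risk).** In the setting of Theorem 1, there is a constant $H$ such that, for all $N$,

$$\mathbb Eu(x_N)-u_*\le C\Big(\Delta+\frac1\beta\Big)+C\,\mathbb EW(x_0)\,e^{H\beta}\exp\big(-e^{-H\beta}\lambda N\big).$$

Exponential dependence on $\beta$ remains only in the mixing term.

**Corollary 2 (Sharp thresholds).** Let $\tau$ be uniform. In every dimension there is a double-well potential satisfying (A1)–(A3) for which the following hold as $\beta\to\infty$ and $\lambda\to0$, with $\lambda\ge\beta^{-2}$.

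(i) For $k=1$, $TV(\pi^\lambda_\beta,\pi_\beta)\to0$ if and only if $\lambda=o(\beta^{-1})$. For $k\ge2$, this holds if and only if $\lambda=o(\beta^{-2/3})$.

(ii) If $\beta\Delta\to\infty$, there are tilts of size $t\asymp\Delta$ for which $\pi_\beta^\lambda$ concentrates in the well that does not contain the global minimizer. The total variation bias then tends to one, and the excess risk is at least $c\Delta$.

In particular, take $k\ge2$ and $\beta^{-2/3}\ll\lambda\ll\beta^{-1/2}$. On the tilted potentials the bias of the randomized scheme tends to one. By Theorem 1, the bias of every scheme with constant $\tau$ tends to zero.

### 3.4 Comparison with related literature

*Excess-risk bounds.* The discretization terms in [13, 14, 15] depend on a logarithmic Sobolev constant or a spectral gap. Theorem 1 removes this dependence, at the price of (A3) and three derivatives. Unlike those works, we do not track the dimension. Stationary bias due to taming is also studied in [20].

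*Randomized schemes.* The upper bounds in [1, 7, 18, 19] rely on convexity or on a functional inequality. The closest work to ours is by Chen, Chewi, Lu and Zhang [4]. For a standard Gaussian target, they show that the invariant law of the randomized midpoint method is a scale mixture whose mixing variable has variance $\lambda^3/12+O(\lambda^4)$. They use such fluctuations to show that deterministic rules can be better in high dimension. The same fluctuation underlies our term $\beta^2\lambda^3$. Here it acts in fixed dimension, moves mass between wells, and can make the method worse than the Euler scheme. To our knowledge, the randomization term in (2), its crossover and the exponent $2/3$ are new.

*Metastability.* Freidlin–Wentzell theory [5] and its discrete-time version [10] describe the limit $\beta\to\infty$ at fixed $\lambda$ through a variational problem; see also [2]. That description holds up to factors $e^{o(\beta)}$. Our two limits are taken jointly, and the whole effect is of size $e^{o(\beta)}$.

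## 4. A double-well example

We prove Corollary 2. Adding a positive quadratic form in further coordinates changes neither the lines $\gamma_i$ nor $\Gamma$, so we may take $d=1$.

Let $u_0$ be a smooth even potential satisfying (A1)–(A3), with critical points $0,\pm1$. One may take $(y^2-1)^2$, or a function that is quadratic at infinity if $k=\infty$. Choose a smooth $\phi_1$ with $\phi_1'>0$, equal to $2y$ for $y\le-1$ and to $y$ for $y\ge1$. For a small fixed $\varepsilon$, set

$$u(x)=u_0\big(\varepsilon\phi_1((x+1)/\varepsilon)\big).$$

The minima $m_1=-3/2$ and $m_2=0$ have equal depth. On $[m_1,m_2]$, both $u'$ and $u''$ are bounded uniformly in $\varepsilon$, because $u_0'(0)=0$.

Put $\theta=\beta\lambda^2$ and $\Theta=(u_0')^2u_0''$. After a change of variables, the randomization part of $\Gamma(\gamma_1)-\Gamma(\gamma_2)$ is

$$\frac1\lambda\int_0^1\frac{\frac14\Lambda(16\theta\Theta)-\Lambda(\theta\Theta)}{|u_0'|}\,dy+O\Big(\frac{\varepsilon\psi(\theta)}\lambda\Big).$$

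By convexity, $\Lambda(16t)\ge16\Lambda(t)$. For small $\varepsilon$, this part is therefore at least $c\psi(\theta)/\lambda=c\beta\min\{\beta\lambda^3,\lambda\}$. For finite $k$, Lemma A.1 shows that the taming part is

$$\frac{\beta\lambda^k}{2k}\Big(\int_{-3/2}^0x^{2k(\ell+1)}(u'-ax)\,dx+o(1)\Big).$$

The integral is positive, as one sees by integrating $u'=(u-u_*)'$ by parts.

If $\liminf\beta\Delta>0$, then $\lambda^2=o(\Delta)$; see Appendix D.2. Theorem 2 now gives

$$\Phi(m_2)-\Phi(m_1)\ge c\beta\Delta.\tag{3}$$

The Gibbs weights of both wells have positive limits, so the bias does not tend to zero. Applying this along subsequences, and using Theorem 1 for the converse, we see that the bias vanishes if and only if $\beta\Delta\to0$. This is (i).

For (ii), take $\varphi=1$ near $m_2$ and $\varphi=0$ near the other critical points. Let $t=c\Delta/2$, with $c\le1/2$ as in (3). The log-odds of $B_{m_2}$ against $B_{m_1}$ tend to $-\infty$ under $\pi_\beta$ and to $+\infty$ under $\pi_\beta^\lambda$. The mass outside the two balls vanishes by the excess-risk bound of Theorem 1. Since $m_2$ lies at height $t$ above the global minimum, (ii) follows. ∎

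## 5. Proof outline and technical innovations

A comparison with (LSDE) accumulates errors over an exponentially long mixing time. We instead compare the chain with its own time reversal, over a horizon of order $\beta\lambda+\log\beta$. The logarithm of the resulting likelihood ratio is the entropy production of [12], which was applied to numerical schemes in [9]. The main work is to estimate it along paths conditioned on exponentially unlikely endpoints.

### 5.1 A periodic model

Let $H$ be the constant of Lemma A.3. Choose $\varrho$ so that $u_\varrho:=\inf_{|x|\ge\varrho}u-u_*$ exceeds every critical value of $u-u_*$ by at least $2H+6$.

Let $\bar u$ be a periodic $C^3$ Morse function whose cell is a cube containing $B(0,\varrho+3)$. We require that $\bar u=u$ on $B(0,\varrho+1)$, and that $\bar u-u_*\ge u_\varrho-1$ in the cell outside $B(0,\varrho)$. To construct it, interpolate between $u$ and a large constant, approximate by a Morse function, and glue this to $u$ in a shell where $\nabla u\ne0$.

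Let $e$ be the periodic extension of $h_\lambda-h$ times a cutoff equal to one on $B(0,\varrho+1)$. We run (1) on the torus with the drift $g=\nabla\bar u+e$, and lift paths to $\mathbb R^d$.

The field $g$ has one non-degenerate zero $\mathsf c_\lambda$ within $O(\lambda^k)$ of each critical point $\mathsf c$, and no other zeros. Using fixed cutoffs, choose $\chi$ with $\|\chi\|_{C^3}\le C\lambda^k$ that equals $\langle e(\mathsf c_\lambda),x-\mathsf c_\lambda\rangle$ near each $\mathsf c$. Then $U=\bar u+\chi$ and $\tilde e=e-\nabla\chi$ satisfy

$$g=\nabla U+\tilde e,\qquad\|U-\bar u\|_{C^3}\le C\lambda,\qquad\|\tilde e\|_{C^2}\le C\lambda^k,\qquad|\tilde e|\le C\lambda^k|g|.\tag{4}$$

For the tilts of Remark 2, add $t\varphi$ to $U$. Then (4) still holds and the proofs are unchanged.

Our approximate invariant density, left unnormalized, is

$$\nu=e^{-\beta V},\qquad V=U-\tfrac14(1-2\bar\tau)\lambda|g|^2.$$

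### 5.2 Three estimates for a block of steps

Let $T=n\lambda$ satisfy $\beta\lambda+\log\beta\le T\le\beta$, and put $\alpha=T/\beta$. We write $Q$ for the $n$-step kernel on the torus, and also for its density. The constants in the next two propositions do not depend on $T$.

**Proposition 1 (Approximate reversibility).** For all $x,y$,

$$\nu(x)Q(x,y)\le e^{\delta_T}\nu(y)Q(y,x),\tag{5}$$

where $\delta_T=C_0\big(\beta\lambda^k+\beta\lambda^{1/2}\alpha^{3/2}+\iota\min\{\beta^2\lambda\alpha^2,\beta\lambda\}\big)$ and $C_0\ge1$.

Fix a small $r>0$. Let $A$ be the union of the balls $A_m=B(m,2r)$ over the $n_*$ local minima of $\bar u$.

**Proposition 2 (Relaxation).** With $\varepsilon_T=\beta^Ce^{-cT}$,

$$\sup_xQ(x,A^c)\le\varepsilon_T,\qquad\max_m\sup_{x,x'\in A_m}TV\big(Q(x,\cdot),Q(x',\cdot)\big)\le\varepsilon_T.\tag{6}$$

The kernel is continuous and positive, so the periodic chain has a unique invariant density $\bar\pi=f\nu$.

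**Proposition 3 (Comparison).** There is an absolute constant $c_0>0$ such that, if (5) and (6) hold with $\varepsilon_T\le c_0\min\{1,\delta_T\}e^{-7n_*\delta_T}$, then $\sup f\le e^{7n_*\delta_T}\inf f$.

These estimates give Theorem 1. For Theorem 2, we evaluate the entropy production along the paths that cross a given saddle.

## Appendix A. Drift properties and ergodicity

**Lemma A.1 (The tamed drift).** For $\lambda\le1$,

$$\langle h_\lambda(x),x\rangle\ge a|x|^2-b,\quad|h_\lambda(x)|\le C(|x|+\lambda^{-1/2}),\quad\|Dh_\lambda(x)\|\le C\min\{\lambda^{-1/2},(1+|x|)^\ell\}.$$

For finite $k$, $h_\lambda-h=-\frac{\lambda^k}{2k}|x|^{2k(\ell+1)}(h-ax)+O(\lambda^{2k})$ in $C^2$ on every ball.

*Proof.* The case $k=\infty$ is immediate. Otherwise write $h_\lambda=ax+\theta(x)(h-ax)$. The claims follow from $0<\theta\le1$, $\theta(1+|x|)^{\ell+1}\le C\lambda^{-1/2}$, $|\nabla\theta|\le C\theta/(1+|x|)$ and Taylor's formula. ∎

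Let $g$ denote either $h_\lambda$ or the periodic drift, with $\lambda\operatorname{Lip}(g)\le1/2$. Consider a step from $x$ to $y=x+v$, and put $\eta=\sqrt{\tau(1-\tau)}\,\zeta$. For fixed $(x,\tau,\zeta)$, the map $w\mapsto y$ is the identity plus a contraction. Its inverse is determined by

$$z=x+\tau v+\eta+\lambda\tau\big(g(z)-g(x)\big),\qquad w=v+\lambda g(z).\tag{7}$$

Thus $|z-x|\le2(|v|+|\zeta|)$, and $z$ is Lipschitz in $(x,y)$ with an absolute constant. The transition density on $\mathbb R^d$ is

$$p(x,y)=(4\pi s^2)^{-d/2}\,\mathbb E_{\tau,\zeta}\big[Je^{-|w|^2/4s^2}\big],\qquad J=\det(I-\lambda\tau Dg(z))^{-1}.\tag{8}$$

**Lemma A.2 (Minorization).** For $\beta\ge1$ and $x,y$ in a fixed ball, the $n_0$-step density is at least $e^{-C\beta}$.

*Proof.* By (8), this density is a Gaussian density, which is at least $e^{-C\beta}$, times

$$\mathbb E\exp\sum_{j<n_0}\Big(-\frac\beta2\langle v_j,g(z_j)\rangle-\frac{\beta\lambda}4|g(z_j)|^2+\log J_j\Big).$$

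Here $(x_j)$ is a Gaussian random walk bridge from $x$ to $y$, with increments $v_j$. All moments of $x_j$, $v_j/\sqrt\lambda$ and $\zeta_j/\sqrt\lambda$ are bounded. Since $\mathbb E[v_j\mid x_j]=(y-x_j)/(n_0-j)$, we have $|\mathbb E\langle v_j,g(x_j)\rangle|\le C\sqrt{\lambda/(n_0-j)}$. Replacing $g(x_j)$ by $g(z_j)$ costs $O(\lambda)$. The exponent therefore has mean at least $-C\beta$, and Jensen's inequality applies. ∎

**Lemma A.3 (Ergodicity).** There is $H$ such that, for $\beta\ge1$ and small $\lambda$, the kernel $P$ of (1) has a unique invariant law, $\pi_\beta^\lambda(W)\le C$, and all probability measures $\mu,\mu'$ satisfy

$$\|(\mu-\mu')P^N\|_W\le e^{H\beta}\exp(-e^{-H\beta}\lambda N)\,\|\mu-\mu'\|_W.$$

*Proof.* By Lemma A.1, the increment from $x$ satisfies

$$\mathbb Ev=-\lambda h_\lambda(x)+O(\lambda^{3/2}|x|+\lambda),\qquad\|v\|_{L^q}\le C_q(\lambda|x|+\sqrt\lambda).$$

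Taylor's formula and dissipativity give $PW\le(1-c\lambda)W+C\lambda$. Hence $P^{n_0}W\le\gamma_0W+K_0$, with constants $\gamma_0<1$ and $K_0$.

We use [6, Theorem 1.3] in the following form. Suppose that a kernel satisfies this drift inequality, and dominates $\alpha_0$ times a fixed probability measure on $\{W\le4K_0/(1-\gamma_0)\}$. Then it contracts the total variation distance with weight $1+\alpha_0W/(2K_0)$ by a factor $1-c\alpha_0$, where $c=c(\gamma_0)$. Lemma A.2 allows $\alpha_0=e^{-C\beta}$, and the claims follow. ∎

## Appendix B. Local reversibility and bridge estimates

From now on $g$ is the periodic drift, $\lambda$ is small, $\beta$ is large and $\lambda\ge\beta^{-2}$. For a step from $x$ to $y=x+v$, put

$$\hat w=v+\lambda g(x),\qquad R=|v|+\lambda|g(x)|+s,\qquad\mathcal E=\beta R^2(\lambda+R),$$

$$\kappa(x,y)=\frac\beta2\langle\hat w,Dg(x)v\rangle-\lambda\operatorname{div}g(x),\qquad\sigma(x,y)=\log\frac{\nu(x)p(x,y)}{\nu(y)p(y,x)}.$$

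Note that $\lambda\le\beta R^2$ and $|\kappa|\le C\beta R^2$. Reversing the step changes $R$ by a bounded factor. Along a path, a subscript $j$ refers to the step from $x_j$ to $x_{j+1}$, and $\Sigma=\sum_j\sigma_j$.

**Lemma B.1 (One step).** Uniformly in $x,y\in\mathbb R^d$,

$$\sigma(x,y)=-\beta\langle\tilde e(x),v\rangle+\Lambda(\kappa(x,y))-\Lambda(\kappa(y,x))+O(\mathcal E).$$

*Proof.* We first show that

$$\log p(x,y)=-\frac d2\log(4\pi s^2)-\frac{|\hat w|^2}{4s^2}-\bar\tau\kappa+\Lambda(\kappa)+O(\mathcal E).\tag{9}$$

If $R\ge1$, this follows from $w=\hat w+O(\lambda)$ and $|\kappa|\le C\mathcal E$. Let $R<1$. By (7),

$$g(z)-g(x)=Dg(x)(\tau v+\eta)+O\big((|v|+|\zeta|)(\lambda+|v|+|\zeta|)\big),$$

and $\log J=\lambda\tau\operatorname{div}g(x)+O(\lambda(\lambda+|v|+|\zeta|))$. Writing $\zeta=s\xi$, we obtain

$$\log J-\frac{|w|^2-|\hat w|^2}{4s^2}=-\tau\kappa+\langle b_\tau,\xi\rangle+O\big(\mathcal E+\lambda(\lambda+R)|\xi|^2\big),$$

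where $b_\tau$ does not depend on $\xi$ and $|b_\tau|^2\le C\beta\lambda R^2$. The coefficient $\lambda(\lambda+R)$ is small and at most $\mathcal E$. Integrating over the Gaussian $\xi$ therefore gives a factor $e^{O(\mathcal E)}$, and integrating over $\tau$ gives (9).

We now subtract (9) for the reversed step. The Gaussian terms contribute

$$-\frac\beta2\langle v,g(x)+g(y)\rangle+\frac{\beta\lambda}4\big(|g(y)|^2-|g(x)|^2\big).$$

By the trapezoidal rule, the first term equals $-\beta(U(y)-U(x))-\beta\langle\tilde e(x),v\rangle+O(\mathcal E)$. Moreover,

$$\kappa(y,x)=\frac\beta2\langle v-\lambda g(x),Dg(x)v\rangle-\lambda\operatorname{div}g(x)+O(\mathcal E).\tag{10}$$

Hence $\kappa(x,y)-\kappa(y,x)=\frac{\beta\lambda}2(|g(y)|^2-|g(x)|^2)+O(\mathcal E)$. The increments of $U$ and $|g|^2$ now cancel against $\beta(V(y)-V(x))$. ∎

For a bounded periodic vector field $\phi$, define

$$\mathcal N=\sum_j(|w_j|^2+|\zeta_j|^2),\quad\mathcal G=\lambda\sum_j|g(x_j)|^2,\quad M_{ij}(\phi)=\sum_{i\le l<j}\big(\langle\phi(x_l),w_l\rangle-2\lambda|\phi(x_l)|^2\big).$$

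The scheme gives

$$\hat w_j=w_j+O\big(\lambda^2|g(x_j)|+\lambda|w_j|+\lambda|\zeta_j|\big).\tag{11}$$

By (4) and Taylor's formula, $U(x_{j+1})-U(x_j)$ is at most $-\frac78\lambda|g(x_j)|^2+\langle\nabla U(x_j),w_j\rangle+C(|w_j|^2+|\zeta_j|^2)$. Summing gives the pathwise inequality

$$\frac\lambda4\sum_{i\le l<j}|g(x_l)|^2\le U(x_i)-U(x_j)+4M_{ij}(\nabla U/4)+C\mathcal N.\tag{12}$$

Let $\mathbb P_x$ be the law of the unconditioned chain, run for at most $3n$ steps. Under this law $e^{\beta M_{ij}(\phi)}$ has mean at most one. Also $n=\alpha/s^2\ge\beta$. Exponential Markov inequalities give

$$\mathbb P_x(M_{ij}(\phi)>t)\le e^{-\beta t},\qquad\mathbb P_x(\mathcal N>C\alpha\text{ or }\mathcal G>C)\le2e^{-\beta}.\tag{13}$$

Let $\mathbb E^{xy}$ denote expectation for the $n$-step bridge from $x$ to $y$ on the torus. Its density is proportional to $\prod_jJ_je^{-|w_j|^2/4s^2}$. The reference measure is the product of Lebesgue measure for $x_1,\dots,x_{n-1}$, counting measure on the lifts of $y$, and the law of $(\tau_j,\zeta_j)_j$.

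**Lemma B.2 (Bridges).** Uniformly in $x,y$ and $2\le q\le6$,

$$\mathbb E^{xy}\sum_jR_j^q\le C\lambda^{q/2-1}\alpha^{q/2},\qquad\mathbb E^{xy}\sum_j\psi(\beta R_j^2)\le C\beta\lambda,\qquad\Big|\mathbb E^{xy}\sum_j\langle\tilde e(x_j),v_j\rangle\Big|\le C\lambda^k.$$

*Proof.* Put $t_j=\beta(|w_j|^2+|\zeta_j|^2)$. Lemma A.2 gives $Q(x,y)\ge e^{-C\beta}$. Using (8) for the last step, we find that every function $F\ge0$ of the first $n-1$ steps satisfies

$$\mathbb E^{xy}\big[Fe^{t_{n-1}/8\lambda}\big]\le e^{C\beta}\,\mathbb E_xF.$$

We apply this to the exponentials of $\mathcal N/8s^2$, $\beta M_{0n}(\phi)$ and $\sum_j\psi(t_j)/8\lambda$. In each case the last summand is at most $t_{n-1}/8\lambda$. Under $\mathbb P_x$, the one-step exponential moments are at most $2^d$, $1$ and $1+C\lambda$, respectively. Consequently,

$$\mathbb E^{xy}\mathcal N^3\le C\alpha^3,\qquad\mathbb E^{xy}M_{0n}(\phi)\le C,\qquad\mathbb E^{xy}\sum_j\psi(t_j)\le C\beta\lambda.$$

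By (12), also $\mathbb E^{xy}\mathcal G\le C$. By (11),

$$R_j\le C\big(|w_j|+\lambda|g(x_j)|+\lambda|\zeta_j|+s\big).\tag{14}$$

Thus $\sum\psi(\beta R_j^2)\le C(\sum\psi(t_j)+\beta\lambda\mathcal G+\lambda T)$, which gives the second claim. For the third claim, which is trivial if $k=\infty$, take $\phi=\pm\lambda^{-k}\tilde e$. Then $|\phi|\le C|g|$, so $\sum\langle\phi(x_j),v_j\rangle\le M_{0n}(\phi)+C\mathcal G+C\mathcal N$.

For the first claim, divide the steps into intervals $I$ of length between $n_0$ and $2n_0$. Let $\mathcal N_I$ be the part of $\mathcal N$ that comes from $I$. Fix $j\in I$ and a unit vector $\mathbf e$. Translate the path by adding $s\mathbf e(|I|^{-1}-\mathbf 1_{i=j})$ to $v_i$ for each $i\in I$.

This translation fixes the endpoints of $I$ and moves every point by at most $s$. By (7), it changes $w_i$ by $-s\mathbf e\mathbf 1_{i=j}+O(\lambda s)$, and $\log J_i$ by $O(\lambda s)$. The ratio of the translated density to the original one has mean one. Since $\lambda\sum_I|w_i|\le C\sqrt{\lambda\mathcal N_I}$, it follows that

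$$\mathbb E^{xy}\exp\Big(\frac{\langle w_j,\mathbf e\rangle-C\sqrt{\lambda\mathcal N_I}}{2s}\Big)\le C.$$

Taking signed coordinate vectors gives $\mathbb E^{xy}|w_j|^q\le Cs^q+C\mathbb E^{xy}(\lambda\mathcal N_I)^{q/2}$. Summing and using (14),

$$\mathbb E^{xy}\sum_jR_j^q\le C\big(ns^q+\lambda^{q/2-1}\mathbb E^{xy}\mathcal N^{q/2}+\lambda^{q-1}\mathbb E^{xy}\mathcal G\big).$$

The claim follows because $T\ge1$ and $\lambda\le\alpha$. ∎

**Proof of Proposition 1.** Reversing paths and applying Jensen's inequality gives

$$\frac{\nu(y)Q(y,x)}{\nu(x)Q(x,y)}=\mathbb E^{xy}e^{-\Sigma}\ge e^{-\mathbb E^{xy}\Sigma}.$$

Lemma B.2 with $q=2,3$ gives $\mathbb E^{xy}\sum\mathcal E_j\le C\beta\lambda^{1/2}\alpha^{3/2}$. The $\Lambda$-terms in Lemma B.1 are at most $C\iota\,\psi(\beta R_j^2)$. Their sum is controlled both by the case $q=4$ and by the second claim of Lemma B.2. The third claim controls the taming term. Hence $\mathbb E^{xy}\Sigma\le\delta_T$. ∎

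## Appendix C. Auxiliary results for the main theorems

### C.1 Proof of Proposition 2

Fix $\varepsilon_0\ll r$. Outside an event of probability $\beta^Ce^{-c\beta}$, we have $\mathcal G\le C$, all $|\zeta_j|\le\varepsilon_0$, and all sums of at most $n_0$ consecutive $w_j$ are bounded by $\varepsilon_0$.

By Grönwall's lemma, the chain then follows the gradient flow within $C(\varepsilon_0+\lambda)$ over any $n_0$ steps. Near a minimum $m$ the flow contracts. So a chain that visits $B(m,r)$ stays in $A_m$, and a chain that visits $A_m$ stays in $B(m,3r)$.

Since $\mathcal G\le C$, at most $C/\lambda$ steps lie outside the balls $B(\mathsf c,r/2)$ around the critical points. Each passage from $B(\mathsf c,r/2)$ to the complement of $B(\mathsf c,r)$ uses at least $c/\lambda$ of these steps. There are thus boundedly many passages, and the chain spends $cn$ consecutive steps in one ball $B(\mathsf c,r)$. If $\mathsf c$ is a minimum, then $x_n\in A$.

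For the other critical points we use a coupling argument like that of [8]. Let $\mathsf H=\nabla^2\bar u(\mathsf c)$. The difference $\xi$ of two chains in $B(\mathsf c,3r)$, driven by the same small noise, evolves by

$$\xi'=(I-\lambda\mathsf H)\xi+O(\lambda(r+\lambda)|\xi|).\tag{15}$$

For small $r$, the form $-\langle\xi,\mathsf H\xi\rangle$ therefore increases by at least $c\lambda|\xi|^2$ at each step. If $\xi$ starts along an eigenvector with negative eigenvalue, the form grows by a factor $1+c\lambda$ per step.

Fix the noise from step $i\ge1$ onward. The set of points $x_i$ that stay in $B(\mathsf c,r)$ for $cn$ steps meets each line parallel to this eigenvector in a set of diameter at most $Ce^{-cT}$. The point $x_i$ is independent of that noise and has density at most $\beta^C$, by (8). A union bound over $i$ and $\mathsf c$ proves the first claim.

At a minimum, (15) gives $|\xi'|\le(1-c\lambda)|\xi|$. Two chains started in $A_m$ are thus within $Ce^{-cT}$ at step $n-1$, outside the exceptional event. Differentiating (8) gives $\int|\nabla_xp(x,y)|\,dy\le C/s\le\beta^C$. Applying this to the last step proves the second claim. ∎

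### C.2 Proof of Proposition 3

In this proof, write $\delta$ and $\varepsilon$ for $\delta_T$ and $\varepsilon_T$.

Split the balls into two non-empty groups, with unions $A'$ and $A''$. Let $F_i(A',A'')$ be the mass, under $\nu(y_0)\prod_l Q(y_l,y_{l+1})$, of the sequences with

$$y_0\in A',\qquad y_1,\dots,y_i\notin A,\qquad y_{i+1}\in A''.$$

Let $D'=A'\cup\{y\notin A:Q(y,A')\ge1/3\}$, and let $D''$ be its complement. Put $F_*=\int_{D'}\nu(y)Q(y,D'')\,dy$.

For $y\in D''\setminus A$ we have $Q(y,A'')\ge1/3$. For $y\in D'\setminus A$, (5) gives $\int_{A'}\nu(x)Q(x,y)\,dx\ge e^{-\delta}\nu(y)/3$. Extending a step from $D'$ to $D''$ at each end that is not in $A$, we obtain

$$F_0+F_1+F_2\ge e^{-\delta}F_*/9.$$

Conversely, each sequence counted by $F_i$ contains a step from $D'$ to $D''$. Reverse the part before this step by (5), and apply (6) to the other intermediate points. This gives $F_i\le(i+1)e^{i\delta}\varepsilon^{i-2}F_*$ for $i\ge3$. Therefore

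$$\sum_{i\ge3}F_i\le C\varepsilon e^{4\delta}(F_0+F_1+F_2).\tag{16}$$

Reversing the short sequences by (5), we see that $\sum_iF_i(A',A'')$ and $\sum_iF_i(A'',A')$ differ by a factor of at most $e^{4\delta}$.

The restriction of $\bar\pi$ to $A$ is invariant for the $Q$-chain observed on $A$. Hence the two *stationary fluxes*, obtained by inserting $f(y_0)$ in these two sums, are equal. It follows that

$$\sup_{A''}f\ge e^{-4\delta}\inf_{A'}f.\tag{17}$$

Invariance and (5) also give $e^{-\delta}Qf\le f\le e^\delta Qf$. Normalize $\sup f=1$. Then (6) yields

$$\sup_Af\ge e^{-\delta}-\varepsilon,\qquad\inf_{A_m}f\ge e^{-2\delta}\sup_{A_m}f-\varepsilon,\qquad\inf f\ge e^{-\delta}(1-\varepsilon)\inf_Af.$$

By the first two inequalities, $f\ge e^{-5\delta}$ on one ball. By (17) and the second inequality, we can add the other balls one at a time, losing a factor $e^{7\delta}$ for each. The third inequality then gives $\inf f\ge e^{-7n_*\delta}$. ∎

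## Appendix D. Proofs of the main results

### D.1 Proof of Theorem 1

Take $T=C_1(\beta\lambda+\log\beta)$, rounded up to a multiple of $\lambda$. We have $\beta^{-3}\le\delta_T\le C_0(2\beta\lambda+\sqrt\lambda\,T)$. Choose $C_1$ large, and then $\lambda_0$ small and $\beta_0$ large, so that $T\le\beta$ and

$$\varepsilon_T\le\beta^{-4}e^{-20n_*\delta_T}.\tag{18}$$

If $\beta\lambda\ge\log\beta$, then $\alpha\le C\lambda$. Otherwise $\lambda\le\alpha\le C\beta^{-1}\log\beta$. In both cases $\delta_T\le C\delta$, so Proposition 3 gives

$$\sup f\le e^{C\delta}\inf f.\tag{19}$$

*Comparison on the torus.* Put $Y=\beta(\bar u-u_*)$. Since $|\nabla\bar u|^2\le C(\bar u-u_*)$, we have $\beta|V-\bar u|\le C(\delta+\lambda Y)$. By Laplace's method, $e^{Y/2}$ has bounded mean under the Gibbs measure of $\bar u$. Also $\lambda\le\beta\lambda^2+1/\beta\le\delta$.

By (19), the density of $\bar\pi$ relative to this Gibbs measure is therefore $e^{O(\delta+\lambda Y)}$. This proves the total variation bound for $\bar\pi$. The same argument on $B_m$, with $u(m)$ in place of $u_*$, bounds the error in its weight. Finally $\bar\pi(e^{Y/4})\le Ce^{C\delta}$, so Jensen's inequality gives $\bar\pi(Y)\le C(1+\delta)$.

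*Return to $\mathbb R^d$.* Regard $\bar\pi$ as a measure on the cell. From a point of $B(0,\varrho)$, the periodic and original chains take the same step unless $|w|+|\zeta|>1/2$. For small $\lambda_0$ and large $\beta_0$, (19) thus gives

$$\|\bar\pi P-\bar\pi\|_W\le C\bar\pi(|x|\ge\varrho)+Ce^{-c\beta/\lambda}\le e^{-\beta(u_\varrho-3)}.$$

Summing Lemma A.3 over $N$ yields

$$\|\pi_\beta^\lambda-\bar\pi\|_W\le2\lambda^{-1}e^{-\beta(u_\varrho-3-2H)}\le e^{-\beta}\min_m\bar\pi(B_m),\tag{20}$$

where $m$ ranges over the local minima of $u$. The Gibbs normalizations of $u$ and $\bar u$ differ by a factor $1+O(e^{-c\beta})$, and $|u|\le CW$. The three bounds therefore pass to $\pi_\beta^\lambda$. ∎

### D.2 Proof of Theorem 2

Since $\Delta\le3\lambda$, the product $\beta\lambda$ is bounded below. If $k\ge2$, then $\beta\Delta\le\lambda(2\beta\lambda+\beta^2\lambda^2)$, so $\beta\lambda\to\infty$. In all cases covered by the theorem,

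$$\beta\lambda^2=o(\delta),\qquad\delta\sim\beta\Delta,\qquad\delta=o(\beta).$$

Fix a small $r$ and choose $T$ as in D.1. Then $\alpha\to0$ and $\lambda T\le\beta\lambda^{1/2}\alpha^{3/2}=o(\delta)$. We write $X\approx Y$ if $\limsup|X-Y|/\delta\le Cr^2$, with $C$ independent of $r$. All paths below have at most $3n$ steps.

**Step 1: Regular and typical paths.** Call a sequence of paths *regular* if $\sum R_j^q=O(\lambda^{q/2-1}\alpha^{q/2})$ for $q=2,3,4,6$. Regularity passes to sub-paths and reversals. It implies

$$\max_j|v_j|\to0,\qquad\sum_j\mathcal E_j=o(\delta),\qquad\iota\sum_j\psi(\beta R_j^2)=O(\delta),\qquad\sum_j|\sigma_j|=o(\beta).$$

By Lemma B.2 and Markov's inequality, any mixture of concatenations of at most three bridges is regular outside an event of arbitrarily small probability.

Let $K\to\infty$ so slowly that $K^4\lambda T=o(\delta)$, and put $d_j=(|\hat w_j|-Ks)_+$. Call a path *$\varepsilon$-typical* if:

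- (T1) $|\sum_{i\le l<j}\hat w_l|\le\varepsilon$ whenever $j-i\le n_0$;
- (T2) $\frac\lambda4\sum_{i\le l<j}|g(x_l)|^2\le U(x_i)-U(x_j)+\varepsilon$ for all $i\le j$;
- (T3) $|\sum_j\langle\tilde e(x_j),\hat w_j\rangle|\le\varepsilon\lambda^k$;
- (T4) $\sum_jd_j^2\le\varepsilon\alpha$.

Uniformly in $x$ and in the length of the path, we eventually have

$$\mathbb P_x(\text{the path is not }\varepsilon\text{-typical})\le e^{-c(\varepsilon)\beta}.\tag{21}$$

Indeed, (11) and (13) allow us to assume $\sum|\hat w_j-w_j|^2\le C\lambda^2\alpha$, and hence to replace $\hat w_j$ by $w_j$. Then (T1) is a Gaussian tail bound, and (T2) follows from (12) and (13). For (T3), apply (13) with $\phi=\pm\theta\lambda^{-k}\tilde e$ and $t=\theta^2$, for small $\theta$. For (T4), use $\mathbb E\exp((|w_j|-Ks)_+^2/8s^2)\to1$ and $\alpha/s^2=n\ge\beta$.

Call a sequence of paths *good* if it is regular and $o(1)$-typical.

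**Step 2: Entropy production along good paths.** Define

$$\omega=\lambda^{-1}\Lambda\big(\beta\lambda^2\langle g,Dg\,g\rangle\big)-\beta\langle\tilde e,g\rangle.$$

Then $|\omega|\le C\delta|g|^2$ and $\operatorname{Lip}(\omega)\le C\delta$, with $C$ independent of $r$. We claim that good paths satisfy

$$\Sigma=-\lambda\sum_j\omega(x_j)+o(\delta).\tag{22}$$

Put $b_j=|\hat w_j|+s$. By the definition of $\kappa$ and (10),

$$\kappa(x_j,x_{j+1})=O(\beta R_jb_j),\qquad\kappa(x_{j+1},x_j)=\beta\lambda^2\langle g,Dg\,g\rangle(x_j)+O(\beta R_jb_j+\mathcal E_j).$$

By Lemma B.1, (T3) and the bound on $\Lambda'$, it remains to control, when $\iota=1$, the sum of the terms

$$\min\{1,\beta R_j^2\}\,\beta R_jb_j\le\theta\,\psi(\beta R_j^2)+\theta^{-3}\psi(\beta b_j^2),\qquad0<\theta<1.$$

This inequality follows by considering $b_j\le\theta R_j$ and $b_j>\theta R_j$ separately. Regularity and (T4) give

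$$\sum_j\psi(\beta b_j^2)\le CK^4\lambda T+C\min\Big\{\beta\sum_jd_j^2,\ \beta^2\Big(\sum_jd_j^2\sum_jR_j^6\Big)^{1/2}\Big\}=o(\delta).$$

Letting $\theta\to0$ proves (22). We draw two consequences.

*(a) If a good path starts in $A_m$, then $\Sigma\approx0$.* By (T1) it stays in $B(m,3r)$. By (T2), $\mathcal G\le Cr^2+o(1)$, and (22) applies.

*(b) Suppose that good paths start at points tending to $S$ and end in $A$. After passing to a subsequence, they end in $A_{m_i}$ for some $i\in\{1,2\}$, and $\Sigma\approx-\Gamma(\gamma_i)$.*

To see this, measure time from the first exit from $B(S,r)$. By (T1), a subsequence converges locally uniformly to a gradient line that stays in the closed ball for all negative times. This line is $\gamma_1$ or $\gamma_2$. Each closed ball $\bar A_m$ lies in the basin of $m$, so the path ends in $A_{m_i}$.

By (T2), the parts of the path before it leaves $B(S,r)$ and after it enters $A_{m_i}$ contribute $\approx0$ to (22). The remaining part is a Riemann sum over a bounded time interval. Hence $\lambda\sum\omega(x_j)$ agrees, in the sense of $\approx$, with (2) for $\gamma_i$ with $\tilde e$ in place of $h_\lambda-h$. This replacement changes (2) by $\beta(\chi(S)-\chi(m_i))=O(\beta\lambda^2)$, which proves (b).

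**Step 3: The function $f$ is nearly constant on each well.** Let $y\in A_m$. Invariance and reversal give $f(y)=\mathbb E_y[e^{-\Sigma}f(x_n)]$. Consider the probability measures

$$d\mathbb Q_1=\frac{f(x_n)}{Qf(y)}\,d\mathbb P_y,\qquad d\mathbb Q_2=\frac{e^{-\Sigma}f(x_n)}{f(y)}\,d\mathbb P_y.$$

The first is a mixture of bridges, and the second is a mixture of reversed bridges. On regular paths, both densities are $e^{o(\beta)}$ by (19). By (21), the path is therefore good with probability arbitrarily close to one under both measures.

On that event, $d\mathbb Q_2/d\mathbb Q_1=e^{-\Sigma}Qf(y)/f(y)$, and $\Sigma\approx0$ by (a). Thus $\log f(y)\approx\log Qf(y)$. By (6), (18) and Proposition 3, $Qf(y)/Qf(m)\to1$. We conclude that

$$\log f(y)\approx\log f(m)\quad\text{uniformly for }y\in A_m.\tag{23}$$

**Step 4: The crossing paths.** Let $\mathcal C$ be the component of $\{u<u(S)\}$ that contains $m_1$. Let $A'$ be the union of the balls $A_m$ with $m\in\mathcal C$, and let $A''=A\setminus A'$. For small $r$, we have $A'\subset\mathcal C$, and $A''$ is at positive distance from $\mathcal C$.

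We first bound the flux from below. Fix a small $\theta>0$ and let $y\in B(S,\theta)$. Shifting the first $n_0$ variables $w_j$ by $O(\lambda\theta)$ steers the chain along a segment from $y$ to a fixed point of $\gamma_i\cap B(S,\theta)$. The shift has relative entropy $O(\beta\theta^2)$. Under the shifted law, $x_n\in A_{m_i}$ with probability tending to one. The entropy inequality gives $Q(y,A_{m_i})\ge ce^{-C\beta\theta^2}$. By (5),

$$F_1(A',A'')\ge e^{-\delta_T}\int_{B(S,\theta)}\nu(y)Q(y,A')Q(y,A'')\,dy.$$

Since $\theta$ is arbitrary,

$$F_1(A',A'')\ge e^{-\beta u(S)-o(\beta)}.\tag{24}$$

Now start the chain from $\bar\pi$. Consider the paths of $n$, $2n$ or $3n$ steps whose skeleton $x_0,x_n,\dots$ is counted in $F_0$, $F_1$ or $F_2$. By (16), (18) and Proposition 3, they carry a fraction $1-o(1)$ of the stationary flux from $A'$ to $A''$. Let $\mathbb Q$ be their normalized law. It is a mixture of concatenated bridges.

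Cut each path at its first point $x_{j_*}$ outside $\mathcal C$. On regular paths, this point is within $o(1)$ of $\partial\mathcal C$, so $\nu(x_{j_*})=e^{-\beta u(S)+o(\beta)}$. Since $\sum|\sigma_j|=o(\beta)$, (19) and (24) bound the density of $\mathbb Q$ on these paths by

$$e^{o(\beta)}\prod_{j<j_*}p(x_{j+1},x_j)\prod_{j\ge j_*}p(x_j,x_{j+1}).$$

The two products are the densities of unconditioned chains started at $x_{j_*}$. There are only polynomially many choices of $j_*$. By (21), both halves of the path, read outward from $x_{j_*}$, are good with $\mathbb Q$-probability arbitrarily close to one.

On that event $x_{j_*}\to S$. Indeed, any other limit point is a non-critical point of $\partial\mathcal C$, from which the flow descends into $\mathcal C$. By (T1) and (T2), the forward half would follow the flow, remain in $\mathcal C$, and never reach $A''$.

We may therefore apply (b) to both halves. The backward half ends in $A'$ and so follows $\gamma_1$. The forward half ends in $A''$ and so follows $\gamma_2$. Hence the path runs from $A_{m_1}$ to $A_{m_2}$, and

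$$\Sigma\approx\Gamma(\gamma_1)-\Gamma(\gamma_2).\tag{25}$$

**Step 5: Conclusion.** The reversals of these paths contribute to the stationary flux from $A''$ to $A'$. Reversal multiplies the stationary weight of a path by $e^{-\Sigma}f(x_{\rm end})/f(x_0)$. The two stationary fluxes are equal and $\delta$ is bounded below, so (23) and (25) give

$$\log\frac{f(m_2)}{f(m_1)}\le\Gamma(\gamma_1)-\Gamma(\gamma_2)+(Cr^2+o(1))\delta.$$

Exchanging the indices $1$ and $2$ gives the reverse inequality.

Finally, $V\to u$ in $C^2(B_m)$, and $\min_{B_m}V=u(m)+O(\lambda^2)$. Laplace's method gives $\int_{B_m}\nu=e^{o(\delta)}\int_{B_m}e^{-\beta u}$. By (19), the set $B_m\setminus A_m$ carries a vanishing fraction of $\bar\pi(B_m)$. Together with (20) and (23), this shows that

$$\Phi(m_2)-\Phi(m_1)\approx\log\frac{f(m_2)}{f(m_1)}\approx\Gamma(\gamma_1)-\Gamma(\gamma_2).$$

The first and last expressions do not depend on $r$. Letting $r\to0$ completes the proof. ∎
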